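# Asymptotic models for kink regression with long-range dependent predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether regression with a kink and a long-range dependent (LRD) design is asymptotically equivalent, in Le Cam's sense, to a white noise model. For smoothness $s$ and memory parameter $\alpha$, the Le Cam distance has exact order $1\wedge n^{1/(4s+2)}\big(n^{-s/(2s+1)}\vee n^{-\alpha/2}L(n)\big)$. Equivalence therefore holds for $\alpha>1/(2s+1)$. Below this threshold the limiting distance to every Gaussian shift experiment is at least $1/2$, and this constant is attained. The correct model is then white noise with a random noise level. For Gaussian designs we find how many Hermite terms that level must contain. Further terms are needed at the thresholds $\alpha=1/(k(2s+1))$, until the sequence stops at a point determined by the observation window and the Gauss–Hermite nodes.

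## 1 Introduction

Let the pairs $(X_i,Y_i)$ be generated by

$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with i.i.d. errors and an LRD design whose covariances decay like $j^{-\alpha}L^2(j)$. The function $\mu$ has smoothness $s$ apart from a kink, that is, a jump in $\mu'$. This is setting (B) of Wishart and Kulik (2010), who locate the kink at the rate $n^{-s/(2s+1)}\vee n^{-\alpha/2}L(n)$.

For a regular design, such problems are usually solved in a white noise model and carried back by asymptotic equivalence. Wishart and Kulik do not take this route. They remark, crediting Kulik and Raimondo, that an LRD design rules out equivalence with any asymptotic model. The remark is not formalised or proved there. We ask when it is true, and what replaces white noise when it is.

We work with Gaussian errors on a compact window. The remark turns out to be false for $\alpha>1/(2s+1)$. For $\alpha<1/(2s+1)$ it is true of all Gaussian shift models, linear or not.

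### 1.1 Existing Results

White noise models underlie the change point and kink theory of Goldenshluger, Tsybakov and Zeevi (2006), Cheng and Raimondo (2008) and Wishart (2011). Their equivalence with regression was proved by Brown and Low (1996) for regular designs, and by Brown, Cai, Low and Zhang (2002) and Reiß (2008) for i.i.d. designs. Recent extensions include Kroll (2025) and Jirak, Meister and Rohde (2026).

Dependence has been treated in the errors (Schmidt-Hieber, 2014; Dette and Kroll, 2021) and in weakly dependent autoregression (Grama and Neumann, 2006). In all these cases the approximating model is a Gaussian shift. We know of no equivalence or non-equivalence theorem for LRD designs.

Random noise levels occur for a null recurrent diffusion (Delattre and Hoffmann, 2002) and for regression with unknown variance (Carter, 2007). Our situation differs from both. The variance is known, the design is ergodic, and the normalised information converges to a deterministic limit. Only the speed of that convergence prevents a Gaussian approximation.

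Ray and Schmidt-Hieber (2018) found the exact order of the Le Cam distance for density estimation. Following Mammen (1986), they also explain the heuristic behind our first threshold: in effective dimension $D$, a relative change $r$ of the sample size should cost about $r\sqrt D$. Theorems 3 and 4 below show that this heuristic can fail for the higher order fluctuations of an LRD design.

### 1.2 Article Outline

Section 2 fixes the function class, the design and the experiments. Section 3 states the results. Section 4 develops the comparison method and proves the theorems from six lemmas, which are proved in Section 5.

## 2 Preliminaries

### 2.1 Smoothness Assumptions

Fix a compact interval $\mathcal X$, a compact interval $\mathcal X_0$ in its interior, an integer $s\ge2$ and $R>0$.

**Definition 1.** The class $\mathscr F$ consists of the functions $\mu(x)=m(x)+a(x-\theta)_+$ on $\mathcal X$ with

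$$\sum_{j=0}^s\int_{\mathcal X}(m^{(j)})^2\le R^2,\qquad |a|\le R,\qquad\theta\in\mathcal X_0.$$

This is a uniform Sobolev version of the class of Wishart and Kulik, in which the higher derivatives agree across the kink. It includes functions with no kink. The scale function $\sigma$ is known, measurable, and bounded away from $0$ and $\infty$ on $\mathcal X$.

### 2.2 Dependence Assumptions

The errors are i.i.d. $\mathcal N(0,1)$ and independent of the design. The design has a known law and satisfies

$$X_i=\sum_{j\ge0}c_j\eta_{i-j},\qquad c_0=1,\quad c_j=j^{-(1+\alpha)/2}L(j),\quad0<\alpha<1,$$

where $L>0$ is slowly varying. The $\eta_i$ are i.i.d. and centred, with variance $\sigma_\eta^2=(\sum c_j^2)^{-1}$. Their density $f_\eta$ and its first two derivatives are Lipschitz, hence bounded. The density $f$ of $X_i$ is positive on $\mathcal X$. Put $\mathcal F_i=\sigma(\eta_l:l\le i)$.

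By Karamata's theorem, $\gamma(j):=\operatorname{Cov}(X_0,X_j)\sim C_0^2j^{-\alpha}L^2(j)$. Write $\bar X_n$ for the sample mean and set

$$r_n=(\operatorname{Var}\bar X_n)^{1/2}\asymp n^{-\alpha/2}L(n),\qquad\rho_n=n^{-s/(2s+1)}\vee r_n.$$

Let $D$ be the power of two with $n^{1/(2s+1)}\le D<2n^{1/(2s+1)}$, so that $D/n\asymp D^{-2s}$. Constants $c,C>0$ do not depend on $n$ or $\mu$, and $n$ is always large. The supremum norm on $\mathcal X$ is $|\cdot|_\infty$.

### 2.3 Experiments

All experiments have parameter $\mu\in\mathscr F$. With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, the deficiency of $\mathcal E=(P_\mu)$ relative to $\mathcal H=(Q_\mu)$ is

$$\delta(\mathcal E,\mathcal H)=\inf_K\sup_\mu\|KP_\mu-Q_\mu\|,$$

where $K$ runs over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies. For any prior and any gain function with values in $[0,1]$, the optimal Bayes gains satisfy

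$$\operatorname{val}(\mathcal H)\le\operatorname{val}(\mathcal E)+\delta(\mathcal E,\mathcal H).\tag{2}$$

In the regression experiment $\mathcal E_n$ we observe all the $X_i$, and the $Y_i$ for which $X_i\in\mathcal X$.

In a *Gaussian shift* we observe $\vartheta(\mu)+\xi$, where $\vartheta$ is any map into a Hilbert space and $\xi$ is standard white noise on that space. The shift is *linear* if $\vartheta$ is the restriction of a linear map. The direct, indirect and fractional noise models of the kink literature are linear Gaussian shifts, as is Gaussian regression on any fixed design.

For a possibly random function $g$, the experiment $\mathcal W_n[g]$ draws $g$, reveals it, and then reveals

$$dY(x)=\sqrt{n\,g_+(x)}\;\mu(x)\,dx+\sigma(x)\,dB(x),\qquad x\in\mathcal X,$$

with an independent Brownian motion $B$. The classical white noise model is $\mathcal W_n[f]$.

## 3 Main Results

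**Theorem 1.** *With the infimum taken over all linear Gaussian shifts,*

$$\Delta(\mathcal E_n,\mathcal W_n[f])\asymp\inf_{\mathcal H}\Delta(\mathcal E_n,\mathcal H)\asymp1\wedge\sqrt D\,\rho_n.$$

*In particular, $\mathcal E_n$ and $\mathcal W_n[f]$ are asymptotically equivalent if and only if $n^{1/(2s+1)-\alpha}L^2(n)\to0$.*

Thus the distance, while small, is the kink estimation rate of Wishart and Kulik multiplied by $n^{1/(4s+2)}$. Below the threshold, non-linear shifts do not help.

**Theorem 2.** *Suppose that $\sqrt D\,r_n\to\infty$. Every sequence of Gaussian shifts $\mathcal H_n$ satisfies*

$$\liminf_{n\to\infty}\Delta(\mathcal E_n,\mathcal H_n)\ge\tfrac12.$$

*If $f'$ has no zero in $\mathcal X$, then $\Delta(\mathcal E_n,\mathcal W_n[f])\to\frac12$.*

A random noise level restores equivalence. Define

$$\tilde f_n(x)=\frac1n\sum_{i=1}^nf_\eta(x-V_i),\qquad V_i=X_i-\eta_i.$$

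**Theorem 3.** *For every $\alpha\in(0,1)$, $\Delta(\mathcal E_n,\mathcal W_n[\tilde f_n])\to0$. If $f'$ has no zero in $\mathcal X$, then for every $\alpha\in(0,1)$,*

$$\Delta\big(\mathcal E_n,\mathcal W_n[f(\cdot-r_nG)]\big)\to0,\qquad G\sim\mathcal N(0,1).$$

On such a window, the whole effect of long memory is one Gaussian translation of the design density. Other windows can require more. Suppose now that the $\eta_i$ are Gaussian, so that $f$ is the standard normal density $\phi$. Let $H_j$ be the monic Hermite polynomials and put

$$\bar H_j=\frac1n\sum_{i=1}^nH_j(X_i),\qquad f_{n,k}=\phi\Big(1+\sum_{j=1}^k\frac{\bar H_j}{j!}H_j\Big),\qquad\mathcal P_k=\operatorname{span}(H_1,\dots,H_k).$$

The model $\mathcal W_n[f_{n,k}]$ retains only the first $k$ sample moments of the design.

**Theorem 4.** *Let the design be Gaussian and $k\ge1$.*

*(i) If $\sqrt D\,r_n^{k+1}\to0$, or if some element of $\mathcal P_k$ is strictly positive on $\mathcal X$, then $\Delta(\mathcal E_n,\mathcal W_n[f_{n,k}])\to0$.*

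*(ii) If $\sqrt D\,r_n^{k+1}\to\infty$ and every non-zero element of $\mathcal P_k$ takes both signs on $\mathcal X$, then $\liminf\Delta(\mathcal E_n,\mathcal W_n[f_{n,k}])\ge\frac12$.*

*(iii) Let $\mathcal X=[-b,b]$ and let $z_k$ be the largest zero of $H_{\lfloor k/2\rfloor+1}$. The positivity condition in (i) holds if $b<z_k$. The sign condition in (ii) holds if $b>z_k$.*

For example, take $s=3$ and $\mathcal X=[-b,b]$. White noise is adequate for $\alpha>1/7$. One Hermite term is adequate for $\alpha>1/14$ and inadequate for $\alpha<1/14$. If $b<1$, two terms suffice for every $\alpha$. If $1<b<\sqrt3$, four terms suffice for every $\alpha$, while three fail for $\alpha<1/28$.

*Remark 1.* The lower bounds remain true if $a$ and $\theta$ are known. The lower bound in Theorem 2 uses only functions with bounded $m^{(s)}$, so the threshold $1/(2s+1)$ is the same for Hölder classes.

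*Remark 2.* Theorem 4 does not decide every boundary case. In particular, it leaves open $b=z_k$ below the threshold, and $\sqrt D\,r_n^{k+1}\asymp1$ under the sign condition.

## 4 Comparison method

### 4.1 Conditioning on the Design

For a finite measure $\lambda$ on $\mathcal X$, let $\mathcal G(\lambda)$ be the Gaussian shift $Z=\mu+\xi$ on $L^2(\lambda)$. Set

$$\nu=\sum_{i:X_i\in\mathcal X}\sigma^{-2}(X_i)\,\delta_{X_i},\qquad\lambda_g(dx)=n\,g_+(x)\sigma^{-2}(x)\,dx.$$

By sufficiency, $\mathcal E_n$ amounts to observing $\nu$ and then $\mathcal G(\nu)$. Likewise $\mathcal W_n[g]$ amounts to observing $\lambda_g$ and then $\mathcal G(\lambda_g)$.

If two random measures are coupled, either can be simulated from the other without knowing $\mu$. It is therefore enough to construct a kernel for each realised pair and average its error. When $\lambda\ge\lambda^*$, restriction to $L^2(\lambda^*)$ followed by added noise turns $\mathcal G(\lambda)$ into $\mathcal G(\lambda^*)$ exactly. This gives the first of the following bounds, and the identity kernel gives the second:

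$$\begin{aligned}\delta(\mathcal W_n[g],\mathcal W_n[g^*])&\le1-P(g\ge g^*\text{ on }\mathcal X),\\ \Delta(\mathcal W_n[g],\mathcal W_n[g^*])&\le\|\mathcal L(g)-\mathcal L(g^*)\|.\end{aligned}\tag{3}$$

As in Wu and Mielniczuk (2002), we split $\nu$ into the smooth part $\lambda_{\tilde f_n}$ and the martingale part $M=\nu-\lambda_{\tilde f_n}$. For an interval $I\subset\mathcal X$ put

$$\kappa(I)=(n|I|)^{-1/2}\sup\{|M(J)|:J\subset I\text{ an interval}\}.$$

Part (a) below is a version of the reduction principle of Ho and Hsing (1996).

**Lemma 1.** *(a) We have $\mathbb E|\tilde f_n-f+\bar X_nf'|_\infty^2=o(r_n^2)$, and $\bar X_n/r_n\to\mathcal N(0,1)$ in law. Moreover, $f'$ does not vanish identically on $\mathcal X$.*

*(b) For bounded $u$, $\mathbb E(\int u\,dM)^2\le Cn\int u^2$. If $p>2$ and $n|I|\ge1$, then $\mathbb E\kappa(I)^p\le C_p$.*

### 4.2 Localisation Step

Dyadic intervals are obtained by repeatedly bisecting $\mathcal X$. The generation with $D$ members gives the *cells* $I_1,\dots,I_D$. The generation with $N=D^{2s}$ members gives the *finest* intervals, and $n/N\asymp D$. A measure $\lambda$ is *regular* if $c\le\lambda(I)/(n|I|)\le C$ for all finest $I$, with fixed constants.

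A kink has Sobolev smoothness below $3/2$. To keep the effective dimension at $D$, we need a pilot estimator that removes it, however small its size.

**Lemma 2.** *Let $\lambda$ be regular. From $\mu+\sqrt2\,\xi$ on $L^2(\lambda)$ one can construct $\hat\mu$ with error $e=\mu-\hat\mu=e_1+e_2$. Both terms are Lipschitz on each cell, and the following hold uniformly over $\mathscr F$.*

*(a) The variables $B_j=\sup_{I_j}|e_1|+D^{-1}\sup_{I_j}|e_1'|$ satisfy $\mathbb EB_j^2\le b_j^2$, where the $b_j$ do not depend on $\lambda$ and $\sum_jb_j^2\le CD^{1-2s}$.*

*(b) The function $e_2$ vanishes outside two cells. With probability at least $1-1/n$, and with derivatives taken within cells,*

$$|e_2'|\le C,\qquad|e_2|_\infty+\int|e_2'|\le CD^{3/8-s}\sqrt{\log n}.$$

### 4.3 Transfer Step

The next lemma is a Gaussian form of the sample splitting argument of Nussbaum (1996).

**Lemma 3.** *Let $\lambda,\lambda^*$ be regular, with pilot errors $e,e^*$. Let $T:L^2(\lambda)\to L^2(\lambda^*)$ be linear with norm at most one. There is a kernel turning $\mathcal G(\lambda)$ into $\mathcal G(\lambda^*)$ whose total variation error at $\mu$ is at most*

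$$\mathbb E\big[1\wedge\|Te-e\|_{L^2(\lambda^*)}\big]+\mathbb E\big[1\wedge\|Te^*-e^*\|_{L^2(\lambda^*)}\big].$$

We use two choices of $T$. One matches Haar systems, in the spirit of Brown, Cai, Low and Zhang (2002). The other is a multiplication operator.

**Lemma 4.** *(a) $\Delta(\mathcal E_n,\mathcal W_n[\tilde f_n])\le C(D/\sqrt n+r_n^2)$.*

*(b) Let $\Omega$ be the event that $g$ and $g^*$ take their values in a fixed compact subset of $(0,\infty)$. Then*

$$\Delta(\mathcal W_n[g],\mathcal W_n[g^*])\le P(\Omega^c)+C\,\mathbb E\big[1\wedge\sqrt D\,|g-g^*|_\infty\big]+C/n.$$

**Proof of the upper bounds in Theorems 1 and 2.** Lemma 1 gives $\mathbb E|\tilde f_n-f|_\infty^2\le Cr_n^2$. Lemma 4 then yields

$$\Delta(\mathcal E_n,\mathcal W_n[f])\le C(D/\sqrt n+\sqrt D\,r_n)\le C\sqrt D\,\rho_n.$$

If $f'$ has no zero in $\mathcal X$, Lemma 1(a) shows that each of the events $\{\tilde f_n\ge f\text{ on }\mathcal X\}$ and $\{\tilde f_n\le f\text{ on }\mathcal X\}$ has probability tending to $1/2$. By (3) and Lemma 4(a), $\limsup\Delta(\mathcal E_n,\mathcal W_n[f])\le1/2$. ∎

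**Proof of Theorem 3.** The first claim follows from Lemma 4(a). For the second, couple $G$ with the design so that $\bar X_n/r_n-G\to0$ in probability. Fix $\epsilon>0$. Uniformly on $\mathcal X$,

$$\tilde f_n=f-r_nGf'+o_p(r_n),\qquad f(\cdot-r_n(G\pm\epsilon))=f-r_n(G\pm\epsilon)f'+O_p(r_n^2).$$

Since $f'$ has constant sign and $|f'|\ge c$, the function $\tilde f_n$ lies between the two translates with probability tending to one. Also $\|\mathcal L(G\pm\epsilon)-\mathcal L(G)\|\le\epsilon$. By (3), both deficiencies have upper limit at most $\epsilon$. ∎

*Remark 3.* In the same way, $\mathcal E_n$ lies asymptotically between $\mathcal W_n[(1-\epsilon)f]$ and $\mathcal W_n[(1+\epsilon)f]$ for every $\alpha$. The non-equivalence in Theorem 2 therefore cannot be detected from rates of convergence.

### 4.4 Separation Step

Let $x_j$ be the left endpoint of $I_j$, and let $\psi\ne0$ be smooth with support in $(0,1)$. For fixed admissible $a$ and $\theta$, put

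$$\psi_j(x)=D^{-s}\psi\big((x-x_j)/|I_j|\big),\qquad\mu_\beta=a(\cdot-\theta)_++\sum_{j=1}^D\beta_j\psi_j.$$

Scale $\psi$ so that $\mu_\beta\in\mathscr F$ whenever $|\beta|^2\le4D$. Define

$$A_j=\int\psi_j^2\,d\nu,\qquad v_j=(1+A_j)^{-1},\qquad\bar A_j=\mathbb EA_j,\qquad\bar v_j=\mathbb Ev_j.$$

By Lemma 1, $|f'|\ge c$ on some subinterval of $\mathcal X$. Let $J_0$ index the cells inside it, so that $|J_0|\asymp D$.

**Lemma 5.** *(a) Uniformly in $j$, $\bar A_j\asymp1$ and $\operatorname{Var}v_j\le\operatorname{Var}A_j\le C\rho_n^2$.*

*(b) For deterministic weights $c\le w_j\le C$, there are constants $K_n$ with $|K_n|\asymp D$ such that $\sum_{j\in J_0}w_j(A_j-\bar A_j)=K_n\bar X_n+o_{L^2}(Dr_n)$.*

*(c) $\sum_{j=1}^D\mathbb E|v_j-\bar v_j|\ge cD\rho_n$.*

**Proof of the lower bound in Theorem 1.** Let $\mathcal H$ be a linear Gaussian shift. Extend both experiments to all $\beta\in\mathbb R^D$ and take the prior $\mathcal N(0,I_D)$. Since $P(|\beta|^2>4D)\le e^{-cD}$, inequality (2) holds up to an additive $e^{-cD}$.

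Both posteriors are Gaussian. The covariance is $\operatorname{diag}(v_j)$ in $\mathcal E_n$, and it is non-random in $\mathcal H$. We construct a decision problem that rewards a random covariance.

For $d\le D$, let $J$ index the $d$ largest values of $\mathbb E|v_j-\bar v_j|$. For $S\subset J$, with $\Phi$ the normal distribution function, set

$$\Psi_S(y)=1-\Phi\Big(d^{-1/2}\sum_{j\in S}(y_j^2-\bar v_j)\Big),\qquad p_S(v)=\int\Psi_S\,d\mathcal N(0,\operatorname{diag}v).$$

The action $(S,y)$ earns $\Psi_S(\beta-y)-p_S(\bar v)\in[-1,1]$. Anderson's (1955) inequality states that a centred Gaussian law gives a symmetric convex set at least as much mass as any translate of that set. The upper level sets of $\Psi_S$ are symmetric and convex, so the best $y$ is the posterior mean.

It follows that in $\mathcal H$ nothing is gained by letting $S$ depend on the data. Apply (2) in one direction with $S$ free, and in the other with $S$ fixed at its optimal value for $\mathcal H$. This gives

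$$\mathbb E\max_S[p_S(v)-p_S(\bar v)]-\max_S\mathbb E[p_S(v)-p_S(\bar v)]\le4\Delta(\mathcal E_n,\mathcal H)+4e^{-cD}.\tag{4}$$

Let $\xi_j$ be i.i.d. standard normal and $T_S=d^{-1/2}\sum_{j\in S}\bar v_j(\xi_j^2-1)$. Taylor's formula and the Cauchy–Schwarz inequality give

$$p_S(v)-p_S(\bar v)=d^{-1/2}\sum_{j\in S}\mathbb E[\phi(T_S)\xi_j^2]\,(\bar v_j-v_j)+O\Big(\sum_{j\in J}(v_j-\bar v_j)^2\Big).$$

Since $\mathbb ET_S^2\le2$, we have $P(|T_S|\le4,|\xi_j|\ge1)\ge0.3-1/8$. Hence $\mathbb E[\phi(T_S)\xi_j^2]\ge c$.

For fixed $S$ the linear term has mean zero. For $S=\{j\in J:v_j<\bar v_j\}$ its mean is at least $c\sqrt d\,\rho_n$, by Lemma 5(c). The left side of (4) is therefore at least $c\sqrt d\,\rho_n-Cd\rho_n^2$. Take $d=D\wedge\lfloor\epsilon\rho_n^{-2}\rfloor$ with a small fixed $\epsilon$. The term $e^{-cD}$ is negligible, and the result follows. ∎

**Proof of the lower bound in Theorem 2.** Let $\beta_j$ be independent uniform signs for $j\in J_0$, and zero otherwise. In either experiment let $\ell=-\log\pi(\beta\mid\text{data})$, where $\pi$ is the posterior, evaluated at the true $\beta$. Choose $t_n$ with $\sqrt D\ll t_n\ll Dr_n$.

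*The Gaussian shift.* By sufficiency we may assume finite dimension. With $\vartheta_\beta=\vartheta(\mu_\beta)$,

$$\ell=\log\sum_{\beta^*}\exp\big(\langle\xi,\vartheta_{\beta^*}-\vartheta_\beta\rangle-\tfrac12|\vartheta_{\beta^*}-\vartheta_\beta|^2\big),\qquad\nabla_\xi\ell=\mathbb E[\vartheta_\beta\mid\text{data}]-\vartheta_\beta.$$

Put $\bar\ell(\beta)=\mathbb E_{\mathcal H_n}[\ell\mid\beta]$. We apply the Gaussian Poincaré inequality, as Polyanskiy and Verdú (2014) do for information densities. It bounds $\mathbb E(\ell-\bar\ell(\beta))^2$ by the mean squared error of the posterior mean.

That error is at most the mean squared error of the nearest point estimator of $\vartheta_\beta$. The latter estimator errs by at most $2\max_u|\langle\xi,u\rangle|$, where $u$ runs over at most $2^D$ unit vectors. Hence $\mathbb E(\ell-\bar\ell(\beta))^2\le CD$, and

$$P_{\mathcal H_n}(|\ell-\bar\ell(\beta)|\ge t_n)\to0.\tag{5}$$

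*The regression.* Here

$$\ell=\sum_{j\in J_0}\log\big(1+e^{-2A_j-2\sqrt{A_j}\,\xi_j}\big),$$

with standard normal $\xi_j$ independent of each other, of $\beta$ and of the design. In particular $\ell$ is independent of $\beta$. Each summand is non-negative and its exponential has conditional mean 2. So the variance of $\ell$ given the design is at most $CD$.

The conditional mean is $\sum_{J_0}q(A_j)$, where $q(A)=\mathbb E\log(1+e^{-2(A+B(A))})$. Itô's formula gives

$$q'(A)=-2\,\mathbb E\big(1+e^{2(A+B(A))}\big)^{-2}<0,$$

and a second application shows that $q''$ is bounded. Since $\sqrt D+D\rho_n^2=o(Dr_n)$, Lemma 5 yields

$$\ell=\sum_{j\in J_0}q(\bar A_j)+K_n\bar X_n+o_p(Dr_n),\qquad|K_n|\asymp D.$$

Thus $\ell$ is asymptotically normal on the scale $Dr_n\gg t_n$. By independence from $\beta$, with the same function $\bar\ell$ as before,

$$P_{\mathcal E_n}(|\ell-\bar\ell(\beta)|\le2t_n)\to0.\tag{6}$$

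*The decision problem.* An action is a set $\Lambda$ of sign vectors with $\sum_{\beta\in\Lambda}e^{-\bar\ell(\beta)}\le e^t$. The gain is $\mathbf 1\{\beta\in\Lambda\}$. In any experiment,

$$P(\ell-\bar\ell\le t)\le\operatorname{val}\le P(\ell-\bar\ell\le t+t_n)+e^{-t_n}.$$

For the first inequality, take $\Lambda=\{\beta:\pi(\beta\mid\text{data})\ge e^{-\bar\ell(\beta)-t}\}$. For the second, the members of any admissible $\Lambda$ with posterior mass below $e^{-\bar\ell(\beta)-t-t_n}$ have total mass at most $e^{-t_n}$.

Taking $t=t_n$ and then $t=-2t_n$, we obtain from (2) and (5)

$$\begin{aligned}\delta(\mathcal E_n,\mathcal H_n)&\ge P_{\mathcal E_n}(\ell-\bar\ell>2t_n)-o(1),\\\delta(\mathcal H_n,\mathcal E_n)&\ge P_{\mathcal E_n}(\ell-\bar\ell\le-2t_n)-o(1).\end{aligned}$$

By (6), the two deficiencies sum to at least $1-o(1)$. ∎

### 4.5 Gaussian Designs

An omitted Hermite term is harmless if it can be dominated by a small change in the retained terms. To use this, we need the law of the retained terms to be insensitive to small shifts.

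**Lemma 6.** *Let the design be Gaussian.*

*(a) $|\tilde f_n-f_{n,k}|_\infty=O_p(r_n^{k+1}+n^{-1/3})$.*

*(b) Let $k\alpha<1$ and $\zeta_n=(\bar H_j/r_n^j)_{j=1}^k$. For any deterministic $\tau_n\to0$ in $\mathbb R^k$, $\|\mathcal L(\zeta_n+\tau_n)-\mathcal L(\zeta_n)\|\to0$.*

**Proof of Theorem 4.** By Lemma 4(a) we may replace $\mathcal E_n$ with $\mathcal W_n[\tilde f_n]$. Both $\tilde f_n$ and $f_{n,k}$ converge uniformly to $\phi$ in probability.

(i) If $\sqrt D\,r_n^{k+1}\to0$, combine Lemmas 4(b) and 6(a), noting that $\sqrt D\,n^{-1/3}\to0$. Otherwise $(k+1)\alpha\le1/5$, and $|\tilde f_n-f_{n,k}|_\infty=O_p(r_n^{k+1})$.

Let $p\in\mathcal P_k$ be strictly positive on $\mathcal X$, and put $g^\pm=f_{n,k}\pm r_n^{k+1/2}\phi p$. Then $g^-\le\tilde f_n\le g^+$ with probability tending to one. The functions $g^\pm$ arise from $f_{n,k}$ by a deterministic shift of $\zeta_n$ of size $O(r_n^{1/2})$. By Lemma 6(b), $\|\mathcal L(g^\pm)-\mathcal L(f_{n,k})\|\to0$. Now apply (3).

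(ii) Again $(k+1)\alpha\le1/5$. By the sign condition, $\int_{\mathcal X}p_+$ is bounded below on the unit sphere of $\mathcal P_k$. So $p\mapsto\int_{\mathcal X}e^p$ has a minimiser $p_0\in\mathcal P_k$, and $e^{p_0}$ is orthogonal to $\mathcal P_k$ in $L^2(\mathcal X)$. Adding a small multiple of the component of $H_{k+1}$ orthogonal to $\mathcal P_k$ gives a smooth $w>0$ with

$$\int_{\mathcal X}wH_j=0\quad(1\le j\le k),\qquad\int_{\mathcal X}wH_{k+1}\ne0.$$

Put $A_j(g)=\int\psi_j^2\,d\lambda_g$, $w_j=w(x_j)/A_j(\phi)\asymp1$ and $S(g)=\sum_jw_jA_j(g)$. For a polynomial $p>-1$ on $\mathcal X$, a Riemann sum gives

$$S(\phi(1+p))-S(\phi)=\frac D{|\mathcal X|}\int_{\mathcal X}wp+O(|p|_\infty+|p'|_\infty).$$

Also $|S(g)-S(g^*)|\le CD|g-g^*|_\infty$. Using Lemma 6(a) with $k+1$ terms, we find, for a constant $K\ne0$,

$$S(f_{n,k})=S(\phi)+O_p(1),\qquad S(\tilde f_n)=S(\phi)+KD\bar H_{k+1}+o_p(Dr_n^{k+1}).$$

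By Lemma 6(b), the law of $\bar H_{k+1}/r_n^{k+1}$ gives a shrinking interval asymptotically the same mass as each of any fixed number of disjoint nearby translates. That mass therefore tends to zero. So for $\sqrt D\ll t_n\ll Dr_n^{k+1}$,

$$P(|S(f_{n,k})-S(\phi)|\ge t_n)\to0,\qquad P(|S(\tilde f_n)-S(\phi)|\le3t_n)\to0.\tag{7}$$

Use the Gaussian prior of Section 4.4. Choose $C_*$ so that all $A_j(\tilde f_n)$ and $A_j(f_{n,k})$ are at most $C_*$ with probability tending to one. Given a level $t$, an action is a pair $(u,y)\in[0,C_*]^D\times\mathbb R^D$ with $\sum w_ju_j\ge t+2t_n$. It earns one if $Q_u(\beta-y)\le t_n$ and zero otherwise, where

$$Q_u(z)=\sum_jw_j(1+u_j)\big((1+u_j)z_j^2-1\big).$$

One may also abstain and earn zero. By Anderson's inequality the best $y$ is the posterior mean. In $\mathcal W_n[g]$, the posterior variance of $Q_u(\beta-y)$ is then at most $CD$, and its posterior mean is

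$$\sum_jw_j(u_j-A_j(g))\frac{1+u_j}{1+A_j(g)}\ \ge\ \sum_jw_ju_j-S(g).$$

If $S(g)\le t$, every action wins with probability at most $CD/t_n^2$. If $S(g)\ge t+2t_n$, the choice $u_j=A_j(g)$ makes the mean zero and wins with probability at least $1-CD/t_n^2$. Hence, for either ordering $(g,g^*)$ of our two functions,

$$\delta(\mathcal W_n[g^*],\mathcal W_n[g])\ge P(S(g)\ge t+2t_n)-P(S(g^*)>t)-o(1).$$

Apply this with $g=\tilde f_n$ and $t=S(\phi)+t_n$, and then with $g=f_{n,k}$ and $t=S(\phi)-3t_n$. By (7), the two deficiencies sum to at least $1-o(1)$.

(iii) Let $l=\lfloor k/2\rfloor+1$. The space $\mathcal P_k$ consists of the polynomials of degree at most $k$ with Gaussian mean zero. Gauss quadrature at the zeros of $H_l$ has positive weights and is exact up to degree $2l-1\ge k$.

Suppose that $b>z_k$ and that $p\in\mathcal P_k$ is non-negative on $\mathcal X$. Then $p$ vanishes at all $l$ nodes, and each zero is multiple because the nodes are interior. Since $2l>k$, we get $p=0$.

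Suppose that $b<z_k$, so that $l\ge2$. Put $u=H_l/(x^2-z_k^2)$ and $p=(b^2-x^2)u^2$. Then $p\ge0$ on $\mathcal X$ and $\deg p=2l-2\le k$. Orthogonality of $H_l$ and $u$ gives $\int p\phi=(b^2-z_k^2)\int u^2\phi<0$. So $p-\int p\phi$ belongs to $\mathcal P_k$ and is strictly positive on $\mathcal X$. ∎

## 5 Mathematical Appendix

**Proof of Lemma 1.** (a) Let $g$ be $f_\eta$ or $f_\eta'$. Then $g_\infty(x)=\mathbb Eg(x-V_0)$ is $f$ or $f'$ respectively. Put

$$\chi_i=g(x-V_i)-g_\infty(x)+g_\infty'(x)V_i.$$

For $i\ge1$ write $V_i=U_i+c_i\eta_0+W_i$, where $U_i=\sum_{1\le j<i}c_j\eta_{i-j}$, and let $g_i(y)=\mathbb Eg(y-U_i)$. Let $\eta^*$ be an independent copy of $\eta_0$. Then $\mathbb E[\chi_i|\mathcal F_0]-\mathbb E[\chi_i|\mathcal F_{-1}]$ is the expectation over $\eta^*$ of

$$g_i(x-c_i\eta_0-W_i)-g_i(x-c_i\eta^*-W_i)+g_\infty'(x)c_i(\eta_0-\eta^*).$$

Since $g'$ is bounded and Lipschitz, this is bounded in absolute value by

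$$Cc_i|\eta_0-\eta^*|\,\big\{1\wedge\big(|W_i|+c_i|\eta_0|+c_i|\eta^*|+\mathbb E|V_i-U_i|\big)\big\}.$$

By dominated convergence its $L^2$ norm is at most $\epsilon_ic_i$, where $\epsilon_i\to0$ does not depend on $x$. Set $\epsilon_ic_i=0$ for $i\le0$. Orthogonality of martingale increments gives, for every fixed $K$,

$$\mathbb E\Big(\sum_{i=1}^n\chi_i\Big)^2\le\sum_{l\in\mathbb Z}\Big(\sum_{i=1}^n\epsilon_{i-l}c_{i-l}\Big)^2\le C_Kn+Cn^2r_n^2\sup_{i>K}\epsilon_i^2.$$

Here we used $c_j\ge0$. As $n^{-1}=o(r_n^2)$, the left side is $o(n^2r_n^2)$ uniformly in $x$. Replacing the mean of the $V_i$ by $\bar X_n$ costs $O_{L^2}(n^{-1/2})$. The inequality $|u|_\infty^2\le C\int_{\mathcal X}(u^2+u'^2)$ proves the first claim.

Standardised sums of a linear process with i.i.d. finite variance innovations are asymptotically normal whenever their variance diverges (Ibragimov and Linnik, 1971, Theorem 18.6.5). This proves the second claim.

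Near zero, $|\mathbb Ee^{it\eta_0}|\le e^{-ct^2}$. Choose $q\in(2/(1+\alpha),1/\alpha)$. As $|t|\to\infty$, $c_j|t|\to0$ uniformly over $j\ge|t|^q$. Hence, for some $\epsilon>0$ and large $|t|$,

$$|\mathbb Ee^{itX_0}|\le\exp\Big(-ct^2\sum_{j\ge|t|^q}c_j^2\Big)\le\exp(-|t|^{1+\epsilon}).$$

So $f$ is entire. Being a density, it is not constant on any interval.

(b) The integral $\int u\,dM$ is the sum of the martingale differences obtained by centring $(u\sigma^{-2}\mathbf 1_{\mathcal X})(X_i)$ given $\mathcal F_{i-1}$. The conditional density $f_\eta(\cdot-V_i)$ is bounded, which gives the variance bound.

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $d_i$ satisfy

$$\mathbb E\Big|\sum d_i\Big|^p\le C_p\,\mathbb E\Big(\sum\mathbb E[d_i^2|\mathcal F_{i-1}]\Big)^{p/2}+C_p\sum\mathbb E|d_i|^p.$$

Thus, if $|u|\le\mathbf 1_J$ and $n|J|\ge1$,

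$$\mathbb E\Big|\int u\,dM\Big|^p\le C_p(n|J|)^{p/2}.\tag{8}$$

Bisect $I$ down to the generation $K$ with $1\le n|I|2^{-K}<2$. Any subinterval is a union of at most two intervals from each generation and two end pieces. Each end piece lies in an interval $J$ of generation $K$, and its $M$-measure is at most $|M(J)|+2\lambda_{\tilde f_n}(J)\le|M(J)|+C$ in absolute value. By (8),

$$(\mathbb E\kappa(I)^p)^{1/p}\le C+C_p\sum_{l\le K}2^{l/p-l/2}\le C_p.\qquad∎$$

**Proof of Lemma 2.** *Fitting the kink.* Take a dyadic generation with length $h\asymp D^{-5/4}$, and put $t=D^{1/8-s}\sqrt{\log n}$. Since $s\ge2$,

$$\sqrt{\log n/(nh)}+h^{s-1/2}\le Ct.$$

For a large constant $K$, with probability at least $1-1/n$, the $\lambda$-averages of the observation and of $\mu$ differ by at most $Kt$ on every interval of this generation.

Fix a sequence that is dense in $\mathscr F$ for $|\cdot|_\infty$. Let $\check\mu=\check m+\check a(\cdot-\check\theta)_+$ be its first member whose averages are all within $2Kt$ of the observed ones. If there is none, take its first member. On the event above, continuity shows that each closed interval of the generation contains a point where $|\mu-\check\mu|\le3Kt$.

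Put $u=a(\cdot-\theta)_+-\check a(\cdot-\check\theta)_+$ and $h_1=(2s+1)h$. Consider an interval $W\subset\mathcal X$ of length at most $3h_1$ such that $u$ is linear on its first and last subintervals of length $h_1$. Call these two linear functions $u_1$ and $u_2$.

On $W$, the function $m-\check m$ is within $Ch^{s-1/2}\le Ct$ of a polynomial $p$ of degree below $s$. Each polynomial $p+u_i$ is therefore bounded by $Ct$ at $s$ points that are at least $h$ apart. Lagrange interpolation bounds it by $Ct$ on all of $W$. Hence $|u_2-u_1|\le Ct$ on $W$.

If $|\theta-\check\theta|\ge h_1$, apply this with $W=[\theta-h_1,\theta+h_1]$, and likewise at $\check\theta$. It gives $|a|+|\check a|\le Ct/h$.

Otherwise, let $W$ extend a distance $h_1$ beyond both points. Then $|a(x-\theta)-\check a(x-\check\theta)|\le Ct$ on $W$. So $|a-\check a|\le Ct/h$ and $|\check a|\,|\theta-\check\theta|\le Ct$.

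In both cases, on every cell,

$$\int_{I_j}|u'|\le C\Big(\frac t{hD}+t\Big)\le CD^{3/8-s}\sqrt{\log n}.\tag{9}$$

*Fitting the smooth part.* Let $\Pi$ be the projection in $L^2(\lambda)$ onto the functions that are polynomials of degree below $s$ on each cell. Such a polynomial satisfies Markov's inequality $\sup_{I_j}|p'|\le CD\sup_{I_j}|p|$. So $|p|$ exceeds half its maximum on a subinterval of length $c/D$, and regularity gives

$$\int_{I_j}p^2\,d\lambda\asymp(n/D)\sup_{I_j}p^2.$$

Consequently $\Pi$ is bounded in the supremum norm on each cell, and $\mathbb E\sup_{I_j}|\Pi\xi|^2\le CD/n$.

With $Z$ the observation and $\check u=\check a(\cdot-\check\theta)_+$, define $\hat\mu=\check u+\Pi(Z-\check u)$. Its error is the sum of

$$e_1=m-\Pi m-\sqrt2\,\Pi\xi,\qquad e_2=u-\Pi u.$$

Taylor's formula and Markov's inequality give (a), with $b_j^2=CD^{-2s}+CD^{1-2s}\int_{I_j}(m^{(s)})^2$.

The function $u$ is linear on all but two cells, and $|u'|\le2R$. On each remaining cell, subtract a value of $u$ and apply (9), the bound on $\Pi$ and Markov's inequality. This gives (b). ∎

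**Proof of Lemma 3.** Adding and subtracting an independent white noise splits $Z$ into independent copies $Z_1,Z_2$ of $\mu+\sqrt2\,\xi$. Compute $\hat\mu$ from $Z_1$. With fresh white noise $\xi^*$ on $L^2(\lambda^*)$, set

$$Z_2^*=\hat\mu+T(Z_2-\hat\mu)+\sqrt2\,(I-TT^\top)^{1/2}\xi^*.$$

Given $Z_1$, this is Gaussian with covariance $2I$ and mean $\mu+Te-e$. Replacing it by an independent observation with mean $\mu$ costs at most $\mathbb E[1\wedge\|Te-e\|_{L^2(\lambda^*)}]$ in total variation.

Now compute the pilot for $\lambda^*$ from that observation and transform $Z_1$ in the same way. This costs the second term. The average of the two ideal outputs has the law required by $\mathcal G(\lambda^*)$. ∎

**Proof of Lemma 4.** (a) Let $\Omega$ be the event that $\tilde f_n\ge\frac12\min_{\mathcal X}f$ on $\mathcal X$ and $\kappa(I)\le D^{1/16}$ for all dyadic $I$ down to the finest generation. Lemma 1 with large $p$ gives $P(\Omega^c)\le C(r_n^2+1/n)$. Since $n/N\asymp D$, both $\nu$ and $\lambda_{\tilde f_n}$ are regular on $\Omega$. Denote them by $\lambda,\lambda^*$, in either order.

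Write $u_I^\lambda$ for the $\lambda$-average of $u$ over $I$. Let $U_\lambda u\in\mathbb R^N$ be the vector of Haar coefficients

$$\sqrt{\lambda(I_j)}\,u_{I_j}^\lambda,\qquad\sqrt{\frac{\lambda(I^-)\lambda(I^+)}{\lambda(I)}}\,\big(u_{I^-}^\lambda-u_{I^+}^\lambda\big).$$

Here $1\le j\le D$, and $I$ runs over the dyadic intervals contained in a cell and strictly longer than a finest interval, with halves $I^\pm$. These are coefficients in an orthonormal system, so $T=U_{\lambda^*}^\top U_\lambda$ has norm one.

On a dyadic interval $I$ and on its halves, the normalised restrictions of $\lambda$ and $\lambda^*$ have distribution functions within $C\kappa(I)/\sqrt{n|I|}$ of each other. By integration by parts, the corresponding averages of $e$ differ by at most this quantity times $\int_I|e'|$. The square root factors are of order $\sqrt{n|I|}$ and differ by at most $C\kappa(I)$. Therefore

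$$\begin{aligned}\|Te-e\|_{L^2(\lambda^*)}^2&=|U_\lambda e-U_{\lambda^*}e|^2+\|e-U_{\lambda^*}^\top U_{\lambda^*}e\|_{L^2(\lambda^*)}^2\\&\le C\sum_j\kappa(I_j)^2\sup_{I_j}e^2+C\sum_I\kappa(I)^2\Big(\int_I|e'|\Big)^2+\frac{Cn}{DN^2}\sum_j\sup_{I_j}|e'|^2.\end{aligned}\tag{10}$$

Consider the first two sums for $e_1$. If $I$ lies $l$ generations below $I_j$, then $\int_I|e_1'|\le C2^{-l}B_j$. Take expectations first given the measures, using Lemma 2(a), and then over the measures, using $\mathbb E\kappa(I)^2\le C$. The contribution on $\Omega$ is at most

$$C\sum_jb_j^2\sum_{l\ge0}2^l4^{-l}\le CD^{1-2s}.$$

For $e_2$, work on $\Omega$ and on the event in Lemma 2(b). Each of the $O(\log n)$ generations contributes at most $CD^{1/8}D^{3/4-2s}\log n$. The total is $o(D^{1-2s})$.

On the same events, the last term of (10) has expectation at most $CnN^{-2}(D\sum_jb_j^2+1)\le CD^{1-2s}$.

These bounds also hold for $e^*$. Since $D^{1-2s}\asymp D^2/n$, Lemma 3 and the Cauchy–Schwarz inequality prove (a).

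(b) On $\Omega$ both measures are regular, and $Tu=u\sqrt{g/g^*}$ is an isometry from $L^2(\lambda_g)$ to $L^2(\lambda_{g^*})$. Moreover,

$$\|Te-e\|_{L^2(\lambda_{g^*})}^2\le Cn\,|g-g^*|_\infty^2\int e^2.$$

Given $(g,g^*)$, the expectation of $n\int e^2$ on the event in Lemma 2(b) is at most $CnD^{-2s}\le CD$. The same holds for $e^*$. Apply Lemma 3, and then exchange $g$ and $g^*$. ∎

**Proof of Lemma 5.** We have $\bar A_j=\int\psi_j^2\,d\lambda_f\asymp nD^{-2s-1}\asymp1$, and

$$A_j-\bar A_j=M_j+n\int\psi_j^2\sigma^{-2}(\tilde f_n-f),\qquad M_j=\int\psi_j^2\,dM.$$

By Lemma 1, $\mathbb EM_j^2\le CD^{-2s}$ and the second term has $L^2$ norm at most $Cr_n$. The map $A\mapsto(1+A)^{-1}$ is 1-Lipschitz on $[0,\infty)$. This proves (a).

By Lemma 1(b), $\sum_{J_0}w_jM_j$ has $L^2$ norm at most $CD/\sqrt n=o(Dr_n)$. Lemma 1(a) then gives (b), with $K_n=-n\sum_{J_0}w_j\int\psi_j^2\sigma^{-2}f'$.

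For (c), part (b) with $w_j=1$ and the normal limit of $\bar X_n/r_n$ give $\sum_j\mathbb E|A_j-\bar A_j|\ge cDr_n$. On the other hand,

$$\mathbb EM_j^2\ge n(cD^{-4s-1}-CD^{-4s-2})\ge cD^{-2s},$$

while (8) gives $\mathbb EM_j^4\le CD^{-4s}$. Hölder's inequality yields $\mathbb E|M_j|\ge cD^{-s}$. So $\sum_j\mathbb E|A_j-\bar A_j|\ge D(cD^{-s}-Cr_n)$.

A suitable convex combination of the two lower bounds is at least $cD\rho_n$. Finally, Taylor's formula gives

$$\mathbb E|v_j-\bar v_j|\ge(1+\bar A_j)^{-2}\,\mathbb E|A_j-\bar A_j|-2\operatorname{Var}A_j,$$

and (c) follows because $\rho_n\to0$. ∎

**Proof of Lemma 6.** (a) Put $\varsigma^2=1-\sigma_\eta^2\in(0,1)$. Mehler's formula gives $\tilde f_n=\phi\sum_{j\ge0}\tilde H_jH_j/j!$, where

$$\tilde H_j=\frac1n\sum_i\varsigma^jH_j(V_i/\varsigma)=\frac1n\sum_i\mathbb E[H_j(X_i)|\mathcal F_{i-1}].$$

For fixed $j$, $\bar H_j-\tilde H_j$ is an average of martingale differences and so is $O_p(n^{-1/2})$. Since $0\le\operatorname{Cov}(V_i,V_l)\le\varsigma^2\wedge\gamma(i-l)$, for $j>k$ we have

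$$\mathbb E\tilde H_j^2\le j!\,\varsigma^{2(j-k-1)}n^{-2}\sum_{i,l}\gamma(i-l)^{k+1}\le Cj!\,\varsigma^{2(j-k-1)}(r_n^{2k+2}+n^{-2/3}).$$

Cramér's bound $|H_j(x)|\le C\sqrt{j!}\,e^{x^2/4}$ lets us sum over $j>k$, which proves (a).

(b) We condition on all but $k$ Gaussian coordinates. General results on total variation convergence in Wiener chaos are given by Nourdin, Nualart and Poly (2013); here the non-degeneracy is checked directly.

Let $c_\alpha=\lim\gamma(n)/r_n^2>0$ and

$$\mathcal Ru(t)=c_\alpha\int_0^1|t-x|^{-\alpha}u(x)\,dx.$$

The function $\chi=\mathcal R1$ is continuous and non-constant, so $u_l=\chi^{l-1}$, $1\le l\le k$, are linearly independent. The kernel $|t|^{-\alpha}$ has a positive Fourier transform. Hence $\Gamma=(\int_0^1u_j\mathcal Ru_l)_{j,l}$ is positive definite.

Set $G_l=(nr_n)^{-1}\sum_iu_l(i/n)X_i$. Use uniform convergence of regularly varying functions for lags above $\epsilon n$, and Karamata's theorem for smaller lags. This gives, uniformly in $i\le n$,

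$$h_{li}:=\operatorname{Cov}(X_i,G_l)/r_n=\mathcal Ru_l(i/n)+o(1).$$

The covariance matrix $\Gamma_n$ of $(G_l)$ therefore tends to $\Gamma$. With $y=\Gamma_n^{-1}(G_l)_{l\le k}\sim\mathcal N(0,\Gamma_n^{-1})$, Gaussian regression gives

$$X_i=X_i^\perp+r_n\sum_ly_lh_{li},$$

where $X^\perp$ is independent of $y$.

Given $X^\perp$, we thus have $\zeta_n=P_n(y)$ for a polynomial map whose $j$th component has degree at most $j$. Its homogeneous part of degree $j$ is non-random and converges to

$$P_j^\circ(y)=\int_0^1\Big(\sum_ly_l\mathcal Ru_l\Big)^j.$$

At $y=(1,0,\dots,0)$, the Jacobian matrix of $P^\circ$ is $(j\Gamma_{jl})_{j,l}$, which is invertible. If a polynomial map $P$ has these leading parts, then the leading part of $\det\nabla P$ is $\det\nabla P^\circ\not\equiv0$. So $\det\nabla P\ne0$ almost everywhere.

Suppose that maps $Q_n$ of these degrees converge coefficientwise to such a $P$. Then $\mathcal L(Q_n(y))$ converges in total variation to the image of $\mathcal N(0,\Gamma^{-1})$ under $P$. To see this, approximate the limiting Gaussian density in $L^1$ by a finite sum of continuous functions. Choose each with compact support in a ball on which $P$, and $Q_n$ for large $n$, are diffeomorphisms. The change of variables formula gives $L^1$ convergence of the image of each piece.

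Apply this along subsequences to $P_n$ and $P_n+\tau_n$, which have the same limits. The conditional total variation distance then tends to zero uniformly over realisations of $P_n$ whose coefficients are bounded by any fixed constant.

Finally, $k\alpha<1$ gives $\mathbb E\bar H_j^2=j!\,n^{-2}\sum_{i,l}\gamma(i-l)^j\le Cr_n^{2j}$ for $j\le k$. So $\mathbb E|P_n(y)|^2\le C$. By equivalence of norms on polynomials of bounded degree, the coefficients of $P_n$ are bounded in probability. Averaging over $X^\perp$ proves (b). ∎
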